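\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\Bmin}{B_{\min}}
\newcommand{\sd}{\mathrm{sd}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{\bf Minimax Regret of Empirical Bayes Percentiles under an Arbitrarily Misspecified Mean Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adjusted rankings of schools or hospitals rest on a regression model that may be wrong. The ROPPER method of Henderson and Hartman guards against this by choosing the regression coefficients to minimize an unbiased estimate of percentile squared-error risk. We determine how closely any method can approach the risk of the best coefficients. Our setting is their Gaussian model with known variances, $K$ units and $p$ covariates, with the reported percentiles not required to form a permutation. We show that every way of plugging in estimated coefficients has worst-case regret at least of order $\sqrt{p/K}$, already with a common, fixed standard error. ROPPER attains this rate when its exact risk estimate is used, whereas the recommended first-order version has worst-case regret that does not tend to zero. We then construct a procedure that averages two fits and shrinks toward the median the units on which they disagree. Its regret is at most a universal constant times $p/K$ for all unit means, covariates and standard errors, with no logarithmic factor. On every full-rank design with shrinkage factors bounded away from zero, this order cannot be improved even when the regression model is known to be correct. For such designs, arbitrary misspecification of the means costs only a constant factor in minimax regret.
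\end{abstract}

\section{Introduction}

Schools, hospitals and similar units are routinely compared after their outcomes have been adjusted for covariates. The empirical Bayes approach treats the unexplained part of each unit's mean as a random effect and reports its posterior expected rank or percentile (Laird and Louis 1989; see Gu and Koenker 2023 for a recent account). These percentiles depend on the coefficients of the adjustment model. When that model is wrong, the coefficients that fit the data best need not give the best percentiles.

One remedy is to keep the form of the Bayes rule and to tune it with a risk estimate that remains unbiased under misspecification. For estimating means, this was developed by Jiang, Nguyen and Rao (2011) and Xie, Kou and Brown (2012), and Ghosh et al.\ (2025) give rates and oracle inequalities. Chen et al.\ (2025) adapt the idea to selection decisions and find worst-case regret of order $K^{-1/2}$, up to logarithms. Henderson and Hartman (2025) bring it to percentiles. They derive an unbiased risk estimate in the form of an infinite series, minimize its first-order truncation over the coefficients, and call the resulting percentiles ROPPER. Their target is the risk of the best coefficient vector. They support the method by simulation, but do not bound its regret, that is, the amount by which its risk exceeds the target.

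We determine the order of the best possible regret, both for methods of their type and for all methods. As in their theorems, the model is Gaussian, the variances are known and the unit means are arbitrary. For $K$ units, $p\le K$ covariates and shrinkage factors bounded away from zero, the worst-case regrets over means and designs are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Order of regret & \\
\midrule
ROPPER, first-order risk estimate & does not vanish & Proposition \ref{prop:first}\\
ROPPER, exact risk estimate & $\sqrt{p/K}$ & Theorem \ref{thm:plug}\\
Best possible plug-in of coefficients & $\sqrt{p/K}$ & Theorem \ref{thm:plug}\\
Two-fit percentiles (Section \ref{sec:two}) & $p/K$ & Theorem \ref{thm:main}\\
Best possible procedure & $p/K$ & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}

\noindent
No other estimator of the coefficients can therefore improve on the rate of exact ROPPER. A second fit squares that rate, and brings it down to the order of the cost of estimating $p$ coefficients in a correct model.

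The gap between selecting one rule and combining several is familiar in regression (Lee, Bartlett and Williamson 1998; Juditsky, Rigollet and Tsybakov 2008), and Leung and Barron (2006) combine estimators using unbiased risk estimates. We take the use of two fits from the star and midpoint procedures of Audibert (2007) and Mendelson (2019), and the offset process from Liang, Rakhlin and Sridharan (2015). Bousquet and Zhivotovskiy (2019) use the related device of abstaining where two good classifiers disagree. The closest general result is that of Rakhlin, Sridharan and Tsybakov (2017, Theorems 3 and 6). In random-design regression they obtain regret $(p/K)\log(eK/p)$ for classes of Vapnik--Chervonenkis type with dimension $p$, and they show that the logarithm is necessary for some such classes.

That theory does not settle the present problem, for two reasons. First, the true percentiles are never observed, and the same data are used for fitting and for ranking. A plug-in rule can profit from adapting to the realized noise, so a lower bound has to show that this profit does not cancel its errors. Second, in the distance used by that theory, the family of percentile rules can have local entropy as large as $\log K$ when $p=2$. We remove the logarithm by a shrinkage step, which exploits the fact that a confidently wrong percentile is worse than reporting $1/2$. This step creates curvature in a larger distance, in which we prove that the local entropy is at most of order $p$ for every design.

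Section 2 defines the regret and computes its minimax value for a correct regression model. Section 3 constructs the two-fit percentiles and states their optimality. Section 4 gives the limits of plug-in percentiles and carries the rates over to the loss based on the actual ranks. Section 5 discusses what is left open. The proofs are in the appendices.

\section{Statistical Model and the Regret of Percentiling Procedures}

\subsection{Model and Notation}

For $k=1,\ldots,K$ we observe
\begin{equation}
Y_k=\mu_k+v_k+e_k,\qquad v_k\sim N(0,\tau^2),\quad e_k\sim N(0,\sigma_k^2),
\label{eq:model}
\end{equation}
with all $v_k$ and $e_k$ independent. The positive numbers $\tau,\sigma_1,\ldots,\sigma_K$ are known, and $\mu\in\R^K$ is fixed and unknown. Each unit has a fixed covariate vector $x_k\in\R^p$, and $X$ is the matrix with rows $x_k^T$. A \emph{design} consists of $X$ and the variances. The \emph{working model} is the hypothesis that $\mu=X\beta$ for some $\beta$; we do not assume it. Throughout, $C$ denotes a universal constant whose value may change from line to line, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

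Let $B_k=\tau^2/(\tau^2+\sigma_k^2)$ be the shrinkage factors, with minimum $\Bmin$ and maximum $\Bmax$, and put
\[
V_k=\sqrt{\frac{B_k}{2\sigma_k^2+\tau^2}},\qquad
\nu_k=\sqrt{\frac{B_k}{2-B_k}},\qquad
\alpha_k=\frac{\tau V_k}{\sqrt2}=\frac{B_k}{\sqrt{4-2B_k}} .
\]
Then $\nu_k^2\le B_k$ and $B_k/2\le\alpha_k\le1/\sqrt2$. Also $V_k(Y_k-\mu_k)=\nu_kN_k$, where $N_1,\ldots,N_K$ are independent standard normal variables.

The quantities to be estimated are the population percentiles $\rho_k=\Phi(v_k/\tau)$. Write $D(z)=\Phi(z)-1/2$. Since $v_k$ given $Y$ is normal with mean $B_k(Y_k-\mu_k)$ and variance $B_k\sigma_k^2$,
\begin{equation}
\xi_k:=E(\rho_k-1/2\mid Y)=D(\nu_kN_k).
\label{eq:xi}
\end{equation}
Replacing $\mu_k$ by $x_k^T\beta$ gives the family of rules studied by Henderson and Hartman (2025):
\[
R_k(\beta)=\Phi(z_k(\beta)),\qquad z_k(\beta)=V_k(Y_k-x_k^T\beta).
\]

\subsection{Risk and Regret}

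A \emph{procedure} is a measurable function $A=(A_1,\ldots,A_K)$ of $Y$, which may depend on the design. It is a \emph{plug-in} procedure if $A=R(\tilde\beta)$ for some estimator $\tilde\beta$. We define
\[
\Risk_\mu(A)=\frac1K\sum_{k}E(\rho_k-A_k)^2,\qquad
\Reg_\mu(A)=\Risk_\mu(A)-\inf_{\beta\in\R^p}Q(\beta),
\]
where $Q(\beta)=\Risk_\mu(R(\beta))$ is the function that ROPPER seeks to minimize. By \eqref{eq:xi}, every procedure with finite risk satisfies
\begin{align}
\Risk_\mu(A)&=\frac1{12}+\frac1K\sum_kE\{(A_k-\tfrac12)^2-2\xi_k(A_k-\tfrac12)\}\label{eq:risk1}\\
&=Q_0+\frac1K\sum_kE(A_k-\tfrac12-\xi_k)^2,\label{eq:risk2}
\end{align}
where $Q_0=1/12-K^{-1}\sum_kE\xi_k^2$ is the smallest risk attainable when $\mu$ is known.

\subsection{Regret When the Working Model Holds}

Some regret is unavoidable even without misspecification. A standard diffuse-prior calculation gives its exact value.

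\begin{prop}\label{prop:working}
Suppose $X$ has rank $p$, and let $h_k=B_kx_k^T(\sum_jB_jx_jx_j^T)^{-1}x_k$. Then
\[
\inf_A\sup_{\beta}\Reg_{X\beta}(A)
=\frac1{2\pi K}\sum_k\Big\{\arcsin\frac{B_k}2-\arcsin\frac{B_k(1-h_k)}2\Big\}
\ \ge\ \frac{\Bmin\,p}{4\pi K}.
\]
\end{prop}

\section{Two-fit Percentiles and Their Regret}\label{sec:two}

\subsection{A Closed Form for the Unbiased Risk Estimate}

For $0\le\alpha\le1/\sqrt2$ let
\begin{equation}
G_\alpha(z)=\frac1\pi\int_0^\alpha\frac1{\sqrt{1-u^2}}\exp\Big\{-\frac{z^2}{2(1-u^2)}\Big\}\,du ,
\label{eq:G}
\end{equation}
and write $U_k=G_{\alpha_k}$ and $G=G_{1/\sqrt2}$. In terms of the $T$ function of Owen (1956), $G_\alpha(z)=2T(z,\alpha/\sqrt{1-\alpha^2})$. His identity $2T(z,1)=\Phi(z)\{1-\Phi(z)\}$ and \eqref{eq:G} give
\begin{equation}
0\le U_k(z)\le G(z)=\tfrac14-D(z)^2\le\tfrac14e^{-z^2/2}.
\label{eq:Gbounds}
\end{equation}

\begin{prop}\label{prop:ure}
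For all $\mu$ and $\beta$, $E\,U_k(z_k(\beta))=2E\{\xi_kD(z_k(\beta))\}$. Hence
\[
\hat Q(\beta)=\frac1{12}+\frac1K\sum_k\{D(z_k(\beta))^2-U_k(z_k(\beta))\}
\]
is an unbiased estimator of $Q(\beta)$.
\end{prop}

The normal location family is complete. Any other unbiased estimator, such as the series in Theorem 1 of Henderson and Hartman (2025), therefore equals $\hat Q(\beta)$ almost everywhere. Our proofs use only the closed form.

\subsection{Combining Two Fits}

We measure the disagreement between coefficient vectors $\beta$ and $\gamma$ by
\[
d^2(\beta,\gamma)=\frac1K\sum_km_k,\qquad m_k=\min\big[1,\{V_kx_k^T(\beta-\gamma)\}^2\big].
\]
The function $d$ satisfies the triangle inequality and does not involve $Y$. Let $\bar D_k$ and $\bar U_k$ be the averages of $D$ and $U_k$ over the two points $z_k(\beta)$ and $z_k(\gamma)$. With $\lambda_k=m_k/24$, define
\[
A_k(\beta,\gamma)=\tfrac12+(1-\lambda_k)\bar D_k
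=(1-\lambda_k)\frac{R_k(\beta)+R_k(\gamma)}2+\frac{\lambda_k}{2} .
\]
For fixed $\beta$ and $\gamma$ the $\lambda_k$ are not random. By Proposition \ref{prop:ure}, the risk of this rule has the unbiased estimator
\[
\hat Q(\beta,\gamma)=\frac1{12}+\frac1K\sum_k\{(1-\lambda_k)^2\bar D_k^2-(1-\lambda_k)\bar U_k\}.
\]
Although $\hat Q(\beta)$ is not convex, the combined rule obeys the inequality that a midpoint would obey under strong convexity.

\begin{prop}\label{prop:curv}
For every value of $Y$ and all $\beta,\gamma\in\R^p$,
\[
\hat Q(\beta,\gamma)\le\tfrac12\hat Q(\beta)+\tfrac12\hat Q(\gamma)-\tfrac1{96}\,d^2(\beta,\gamma).
\]
\end{prop}

Averaging alone gains nothing on a unit that both fits place near the same extreme. Such a unit has estimated risk near $1/3$, against $1/12$ for the report $1/2$, so shrinkage supplies the gain there.

The following example shows why this matters. Let $p=2$, let the $x_k$ be equally spaced on the unit circle, and let every $\mu_k$ equal a large number $L$. All entries of $R(0)$ are close to 1. For small $\delta>0$ and $L\to\infty$, the rule $R((1+\delta)Lx_j)$ moves entry $j$ to 0 and leaves the others at 1. Thus $K$ well-separated rules lie in one small neighbourhood of $R(0)$ when distance is measured between reported percentiles. In the distance $d$, all of them are far from $\beta=0$.

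\subsection{The Procedure and Its Optimality}

Fix the tolerance $\eta=\Bmax/K$. The procedure has three steps.
\begin{enumerate}
\item Find $\hat\beta$ that minimizes $\hat Q(\beta)$ to within $\eta$.
\item Find $\hat\gamma$ that minimizes $\hat Q(\gamma)-d^2(\hat\beta,\gamma)/96$ to within $\eta$.
\item Report the \emph{two-fit percentiles} $\hat A=A(\hat\beta,\hat\gamma)$.
\end{enumerate}
Any measurable choices will do, for instance the first qualifying points in an enumeration of $\mathbb Q^p$. We call $R(\hat\beta)$ \emph{exact ROPPER}. The second step looks for a rival that fits nearly as well as $\hat\beta$ while disagreeing with it on many units.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, in model \eqref{eq:model}, for all $K,p\ge1$, every design and every $\mu\in\R^K$,
\[
\Reg_\mu(\hat A)\le C\,\frac{\Bmax\,p}K .
\]
Consequently, for every design in which $X$ has rank $p$,
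\[
\frac{\Bmin\,p}{4\pi K}\le\inf_A\sup_{\beta\in\R^p}\Reg_{X\beta}(A)
\le\inf_A\sup_{\mu\in\R^K}\Reg_\mu(A)\le C\,\frac{\Bmax\,p}K .
\]
\end{theorem}

The theorem needs no bound on the means, the coefficients, the covariates or the leverages. It shows that misspecification multiplies the minimax regret by at most $C\Bmax/\Bmin$.

This factor cannot be replaced by a universal constant. Take $K=2$, $p=1$, $\tau=1$, $(x_1,B_1)=(1,1/2)$ and $(x_2,B_2)=(\delta^{-3/4},\delta)$, with $\delta\to0$. Then $h_1\le\sqrt\delta$, and the value in Proposition \ref{prop:working} is $O(\sqrt\delta)$. Now let $\mu_2=0$ and draw $\mu_1$ from $N(0,1)$. By \eqref{eq:risk2}, $Q(\mu_1)\le Q_0+\sqrt\delta\,\mu_1^2$. By \eqref{eq:arcsin} below, every procedure has average risk at least $Q_0+(\arcsin\frac14-\arcsin\frac16)/(4\pi)$. So the minimax regret over all means stays bounded away from zero.

\section{Limits of Plug-in Percentiles}

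\subsection{The Best Rate for Any Estimator of the Coefficients}

We measure the degree of misspecification by
\[
\varepsilon(\mu)=\inf_\beta\frac1K\sum_k\min\{1,V_k^2(\mu_k-x_k^T\beta)^2\}\in[0,1].
\]
If the working model holds for all but a fraction $\varepsilon_0$ of the units, then $\varepsilon(\mu)\le\varepsilon_0$.

\begin{theorem}\label{thm:plug}
(a) For every design and every $\mu$, exact ROPPER satisfies
\[
\Reg_\mu(R(\hat\beta))\le C\Big\{\sqrt{\frac{\varepsilon(\mu)\Bmax\,p}K}+\frac{\Bmax\,p}K\Big\}.
\]
(b) For each $B\in(0,1)$ there is $c_B>0$ with the following property. For all $1\le p\le K$ and $\varepsilon_0\in[0,1]$, there is a design of rank $p$ with all $B_k=B$ on which every estimator $\tilde\beta$ satisfies
\[
\sup_{\mu:\ \varepsilon(\mu)\le\varepsilon_0}\Reg_\mu(R(\tilde\beta))\ge c_B\Big\{\sqrt{\frac{\varepsilon_0\,p}K}+\frac pK\Big\}.
\]
\end{theorem}

Plug-in percentiles thus lose the rate $p/K$, in the worst case, as soon as the number of misspecified units is of larger order than $p$. When $\varepsilon_0=1$ and $2p$ divides $K$, the design in (b) is a balanced one-way layout. For $p=1$ it is the intercept-only model. The unfavourable means come from two latent subgroups, as in the first simulation of Henderson and Hartman (2025), but ours are far apart and internally heterogeneous.

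\subsection{The First-order Approximation}

The criterion $\hat Q^{(1)}$ that Henderson and Hartman recommend is $\hat Q$ with $U_k(z)$ replaced by $\tau V_k\sqrt{2/\pi}\,\phi(z)$. Its bias can reverse the order of two competing fits.

\begin{prop}\label{prop:first}
Consider the intercept-only design with all $B_k$ equal to a fixed $B\in(0,1)$. If $\tilde\beta$ minimizes $\hat Q^{(1)}$ to within a deterministic tolerance tending to zero, then
$\liminf_{K\to\infty}\sup_\mu\Reg_\mu(R(\tilde\beta))>0$.
\end{prop}

\subsection{Loss Based on the Actual Ranks}

The population percentile $\rho_k$ is a surrogate for $\mathrm{perc}_k=\mathrm{rank}(v_k)/(K+1)$. Let $\Reg^*_\mu$ be the regret obtained by using $\mathrm{perc}_k$ in place of $\rho_k$, both in the risk and in the benchmark.

\begin{cor}\label{cor:psel}
For every design and every $\mu$, $\Reg^*_\mu(\hat A)\le Cp/K$. If $X$ has rank $p$, every procedure satisfies $\sup_\mu\Reg^*_\mu(A)\ge\{\Bmin p/(4\pi)-1\}/(2K)$. On the design of Theorem \ref{thm:plug}(b) with $\varepsilon_0=1$, every plug-in procedure satisfies $\sup_\mu\Reg^*_\mu(A)\ge(c_B\sqrt p-1)/\sqrt K$.
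\end{cor}

The separation between $p/K$ and $\sqrt{p/K}$ therefore holds for this loss too, once $p$ exceeds a constant depending on the shrinkage factors.

\section{Discussion}

Targeting the coefficients at the percentile risk is rate-optimal among plug-in methods, provided the exact risk estimate is used. The remaining loss comes from committing to a single coefficient vector when the data support two nearly equally. Using both, and shrinking where they disagree, attains the minimax order $p/K$ for shrinkage factors bounded away from zero.

All of our results hold $\tau$ at its true value. With unrestricted means, variation in $\mu_k$ can imitate variation in $v_k$, so estimating $\tau$ calls for further assumptions. The results also concern real-valued percentile estimates, and we make no claim about the permutation obtained by sorting them.

The two-fit procedure requires approximate global solutions of two nonconvex problems, where ROPPER requires one, and we do not provide an algorithm that runs in time polynomial in $p$. The constant $C$ has not been optimized, and we have not studied small-sample performance. Finally, our proof depends on the shrinkage step, but we do not know whether some method that only averages rules $R(\beta)$ also avoids the logarithm.

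\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Audibert, J.-Y. (2007), Progressive mixture rules are deviation suboptimal, \emph{Advances in Neural Information Processing Systems} 20.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.
\item Bousquet, O. and Zhivotovskiy, N. (2019), Fast classification rates without standard margin assumptions, arXiv:1910.12756.
\item Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025), Compound selection decisions: an almost SURE approach, arXiv:2511.11862.
\item Clarkson, K. L. and Shor, P. W. (1989), Applications of random sampling in computational geometry, II, \emph{Discrete Comput. Geom.} 4, 387--421.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015), Uniform sampling for matrix approximation, \emph{Innovations in Theoretical Computer Science}.
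\item Dudley, R. M. (1978), Central limit theorems for empirical measures, \emph{Ann. Probab.} 6, 899--929.
\item Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025), Stein's unbiased risk estimate and Hyv\"arinen's score matching, arXiv:2502.20123.
\item Gu, J. and Koenker, R. (2023), Invidious comparisons: ranking and selection as compound decisions, \emph{Econometrica} 91, 1--41.
\item Haussler, D. (1995), Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69, 217--232.
\item Henderson, N. C. and Hartman, N. (2025), Targeted parameter estimation for robust empirical Bayes ranking, arXiv:2511.16530.
\item Jiang, J., Nguyen, T. and Rao, J. S. (2011), Best predictive small area estimation, \emph{J. Amer. Statist. Assoc.} 106, 732--745.
\item Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008), Learning by mirror averaging, \emph{Ann. Statist.} 36, 2183--2206.
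\item Laird, N. M. and Louis, T. A. (1989), Empirical Bayes ranking methods, \emph{J. Educ. Statist.} 14, 29--46.
\item Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998), The importance of convexity in learning with squared loss, \emph{IEEE Trans. Inform. Theory} 44, 1974--1980.
\item Leung, G. and Barron, A. R. (2006), Information theory and mixing least-squares regressions, \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015), Learning with square loss: localization through offset Rademacher complexity, \emph{Conference on Learning Theory}.
\item Mendelson, S. (2019), An unrestricted learning procedure, \emph{J. ACM} 66(6).
\item Owen, D. B. (1956), Tables for computing bivariate normal probabilities, \emph{Ann. Math. Statist.} 27, 1075--1090.
\item Pisier, G. (1986), Probabilistic methods in the geometry of Banach spaces, \emph{Lecture Notes in Math.} 1206, 167--241.
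\item Plackett, R. L. (1954), A reduction formula for normal multivariate integrals, \emph{Biometrika} 41, 351--360.
\item Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017), Empirical entropy, minimax regret and minimax risk, \emph{Bernoulli} 23, 789--824.
\item \v Sid\'ak, Z. (1967), Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Xie, X., Kou, S. C. and Brown, L. D. (2012), SURE estimates for a heteroscedastic hierarchical model, \emph{J. Amer. Statist. Assoc.} 107, 1465--1479.
\end{list}}

\appendix

\section{Proofs of Propositions \ref{prop:working}--\ref{prop:curv}}

We use the identity of Plackett (1954): for standard normal $W_1,W_2$ with correlation $r_0$,
\begin{equation}
\mathrm{Cov}(1\{W_1\le0\},1\{W_2\le y\})=\frac1{2\pi}\int_0^{r_0}\frac{e^{-y^2/\{2(1-r^2)\}}}{\sqrt{1-r^2}}\,dr .
\label{eq:plackett}
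\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:working}]
Suppose that $v_k$ is jointly normal with some data, and that its conditional mean given the data has variance $\kappa\tau^2$. Two conditionally independent copies $v,v'$ of $v_k$ then have correlation $\kappa$. Write $\Phi(v/\tau)$ and $\Phi(v'/\tau)$ as conditional probabilities, using two more independent standard normals. Then \eqref{eq:plackett} with $y=0$ shows that their covariance is $\arcsin(\kappa/2)/(2\pi)$. So the smallest mean squared error for predicting $\rho_k$ from the data is
\begin{equation}
\frac1{12}-\frac1{2\pi}\arcsin\frac\kappa2 .
\label{eq:arcsin}
\end{equation}
Under the working model, $\inf Q=Q_0$ by \eqref{eq:risk2}, and $Q_0$ is the average of \eqref{eq:arcsin} over $\kappa=B_1,\ldots,B_K$.

Let $\Sigma=\mathrm{diag}(\tau^2+\sigma_k^2)$ and $P=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}$. Under the prior $\beta\sim N(0,t^2I)$, the data $Y$ give $\kappa=\tau^2[(\Sigma+t^2XX^T)^{-1}]_{kk}$. As $t\to\infty$ this tends to $\tau^2P_{kk}=B_k(1-h_k)$, so the minimax regret is at least the stated sum. Conversely, the joint law of $v_k$ and $PY$ does not depend on $\beta$, and $P\Sigma P=P$ shows that the data $PY$ give $\kappa=\tau^2P_{kk}$. Hence $A_k=E(\rho_k\mid PY)$ attains the stated sum at every $\beta$. The last inequality follows from $\arcsin'\ge1$ and $\sum_kh_k=p$.
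\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ure}]
Drop the index $k$. Write $z=z_0+\nu N$ with $z_0$ constant, and put $\omega^2=1+\nu^2$. Let $N',N''$ be further independent standard normals, and set $W_1=(N'-v/\tau)/\sqrt2$ and $W_2=(N''-\nu N)/\omega$. These have correlation $\tau V/(\sqrt2\,\omega)=\alpha/\omega$. By \eqref{eq:xi} and \eqref{eq:plackett},
\begin{align*}
2E\{\xi D(z)\}&=2\,\mathrm{Cov}(1\{W_1\le0\},1\{W_2\le z_0/\omega\})\\
&=\frac1\pi\int_0^\alpha\frac1{\sqrt{\omega^2-u^2}}\exp\Big\{-\frac{z_0^2}{2(\omega^2-u^2)}\Big\}\,du .
\end{align*}
This equals $E\,G_\alpha(z_0+\nu N)$, because averaging \eqref{eq:G} over $N$ adds $\nu^2$ to each variance $1-u^2$. Unbiasedness now follows from \eqref{eq:risk1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curv}]
Fix a unit and drop its index. Put $z=z(\beta)$, $z'=z(\gamma)$, $\Delta=\{D(z)-D(z')\}/2$ and $y=1/4-\bar D^2$. Note that $m=\min\{1,(z-z')^2\}$, and that $\bar U\le y-\Delta^2\le y$ by \eqref{eq:Gbounds}. The contribution of the unit to $K\{\frac12\hat Q(\beta)+\frac12\hat Q(\gamma)-\hat Q(\beta,\gamma)\}$ is
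\begin{equation}
\Delta^2+\lambda(2-\lambda)\bar D^2-\lambda\bar U\ \ge\ \Delta^2+\lambda\big(\tfrac12-3y-\tfrac\lambda4\big).
\label{eq:gain}
\end{equation}
By \eqref{eq:Gbounds}, the derivative of $\mathrm{logit}\,\Phi$ is $\phi/G\ge\sqrt{8/\pi}$. Therefore
\[
\frac{|\Delta|}{y+\Delta^2}=\tanh\frac{|\mathrm{logit}\,\Phi(z)-\mathrm{logit}\,\Phi(z')|}2
\ge\tanh\big(\sqrt{2/\pi}\,|z-z'|\big)\ge\sqrt m\,\tanh\sqrt{2/\pi},
\]
where the last step uses concavity of $\tanh$ on $[0,\infty)$. Since $\tanh^2\sqrt{2/\pi}>2/5$, we get $\Delta^2\ge\frac25y^2m$. With $\lambda=m/24\le1/24$, the right side of \eqref{eq:gain} is at least
\[
m\Big(\frac25y^2-\frac y8+\frac1{48}-\frac1{2304}\Big)\ge m\Big(-\frac5{512}+\frac1{48}-\frac1{2304}\Big)\ge\frac m{96}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}: Regret of the Two-fit Percentiles}

Besides Chernoff's bounds, Dudley's entropy integral and Gaussian concentration (see Boucheron, Lugosi and Massart 2013), we use three published inequalities.
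\begin{itemize}
\item \v Sid\'ak (1967): a centred Gaussian vector $W$ satisfies $P(|W_j|\le a_j\text{ for all }j)\ge\prod_jP(|W_j|\le a_j)$.
\item Haussler (1995): for $0<u\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $p$ has $u$-packing number at most $e(p+1)(2e/u)^p$ in $L_1$ of any probability measure. In particular, a subset of $[-1,1]^n$ of pseudo-dimension at most $p$ is covered by $\{C(1+n/s^2)\}^p$ Euclidean balls of radius $s$.
\item Pisier (1986, Theorem 2.2): let $N,N'$ be independent standard normal vectors in $\R^K$, let $F:\R^K\to\R^n$ be smooth and Lipschitz with Jacobian $F'$, and let $\Psi$ be convex. Then $E\Psi(F(N)-EF(N))\le E\Psi(\frac\pi2F'(N)N')$.
\end{itemize}

In the first two lemmas, $w_1,\ldots,w_K\in\R^p$ are arbitrary, $t_k(b)=w_k^Tb$, and
\[
H(b)=\sum_k\min\{1,t_k(b)^2\}.
\]
The sublevel sets of $H$ need not be convex or bounded. Lemma \ref{lem:container} finds a small set of units outside which the truncation is inactive for a substantial share of the vectors under consideration. Its proof draws a sample that avoids the truncated units, in the manner of Clarkson and Shor (1989), and uses the leave-one-out bound on leverages of Cohen et al.\ (2015).

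\begin{lemma}\label{lem:container}
Let $s\ge p$, and let $\mathcal P$ be a finite subset of $\{H\le s\}$. There is a set $T\subset\{1,\ldots,K\}$ with $|T|\le609s^2/p$ such that at least $e^{-330p}|\mathcal P|$ members $b$ of $\mathcal P$ satisfy $|t_k(b)|\le1$ for all $k\notin T$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $\kappa\|b\|^2\le1$ on $\mathcal P$. Form a random set $I$ by including each index independently with probability $q=p/(2s)\le1/2$. Let
\[
M=\kappa\,\mathrm{Id}+\sum_{k\in I}w_kw_k^T,\qquad \ell_k=w_k^TM^{-1}w_k,\qquad \ell_0=\frac p{30s}.
\]
Given $I$, draw $g\sim N(0,M^{-1})$, and put
\[
T=\{k:\ \ell_k>\ell_0\ \text{ or }\ |t_k(g)|>2/3\}.
\]
Fix $b\in\mathcal P$ and let $S=\{k:|t_k(b)|>1\}$, so that $|S|\le s$. We show that, with probability at least $e^{-330p}$, both $S\subset T$ and $|T|\le609s^2/p$. Summing over $b$ then proves the lemma.

The event $I\cap S=\emptyset$ has probability $(1-q)^{|S|}\ge e^{-p}$. Condition on it. The indices outside $S$ are still included independently, so $E\,b^TMb\le1+qs\le2p$. Let $\ell_k^-\ge\ell_k$ be the value of $\ell_k$ computed from $I\setminus\{k\}$; it is independent of the event $k\in I$. On that event, $\ell_k=\ell_k^-/(1+\ell_k^-)\ge\frac12\min(1,\ell_k^-)$. Since $\sum_{k\in I}\ell_k\le p$,
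\[
p\ge\frac q2\sum_{k\notin S}E\min(1,\ell_k^-),
\qquad\text{and hence}\qquad
E\sum_k\min(1,\ell_k)\le\frac{2p}q+|S|\le5s .
\]
By Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}
b^TMb\le8p\qquad\text{and}\qquad\sum_k\min(1,\ell_k)\le20s .
\label{eq:good}
\end{equation}

Fix $I$ satisfying \eqref{eq:good}, and let $\mathcal E=\{u\in\R^p:|t_k(u)|\le1/3\text{ whenever }\ell_k\le\ell_0\}$. The variable $t_k(g)$ has variance $\ell_k$. For $\ell_k\le\ell_0$, its fourth moment gives $P(|t_k(g)|>1/3)\le243\ell_k^2\le1/2$. By \v Sid\'ak's inequality,
\[
P(g\in\mathcal E)\ge\exp\Big(-486\sum_{\ell_k\le\ell_0}\ell_k^2\Big)\ge\exp(-486\,\ell_0\cdot20s)=e^{-324p}.
\]
Because $\mathcal E$ is symmetric,
\[
P(g-b\in\mathcal E)=e^{-b^TMb/2}\,E\{1(g\in\mathcal E)\cosh(b^TMg)\}\ge e^{-328p}.
\]
Suppose $g-b\in\mathcal E$. Then $S\subset T$. Every $k\in T$ with $\ell_k\le\ell_0$ has $|t_k(b)|>1/3$, and there are at most $9s$ such indices. By \eqref{eq:good}, at most $20s/\ell_0=600s^2/p$ indices have $\ell_k>\ell_0$. Thus $|T|\le609s^2/p$. The overall probability is at least $\frac12e^{-329p}\ge e^{-330p}$.
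\end{proof}

\begin{lemma}\label{lem:entropy}
Let $c_1,\ldots,c_K$ be real numbers, and let $f(b)\in\R^K$ have entries $f_k(b)=\tanh(c_k+t_k(b))$. For $r>0$ and $0<\delta\le1$, the set $\{f(b):H(b)\le r^2\}$ is covered by $(2/\delta)^{Cp}$ Euclidean balls of radius $\delta r$.
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\{H\le r^2\}$ be finite, with $\|f(b)-f(b')\|\ge\delta r$ for distinct members. It suffices to show that $n:=\log|\mathcal P|\le Cp\log(2/\delta)$.

\emph{Step 1: $r^2\le p$.} Lemma \ref{lem:container} with $s=p$ gives a set $T$ and a subfamily $\mathcal P'$. Map $b\in\mathcal P'$ to the vector with entries $f_k(b)-f_k(0)$ for $k\in T$ and $t_k(b)$ for $k\notin T$. The images lie in a linear space of dimension at most $610p$. They have norm at most $2r$, and they are $\delta r$-separated because $\tanh$ is 1-Lipschitz. Comparing volumes gives $|\mathcal P'|\le(1+4/\delta)^{610p}$, which settles this case.

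\emph{Step 2: a preliminary bound for $r^2\ge p$.} Apply Lemma \ref{lem:container} with $s=r^2$. For $b\in\mathcal P'$, the vectors $(t_k(b))_{k\notin T}$ lie in a ball of radius $r$ in a space of dimension at most $p$. They are covered by $(1+8/\delta)^p$ balls of radius $\delta r/4$. The vectors $(f_k(b))_{k\in T}$ arise by applying an increasing function to the entries of points in an affine space of dimension at most $p$, so they have pseudo-dimension at most $p$. By Haussler's bound, they are covered by $\{Cr^2/(p\delta^2)\}^p$ balls of radius $\delta r/4$. Two members of $\mathcal P'$ that shared a ball in both covers would have $\|f(b)-f(b')\|\le\delta r/\sqrt2$. Hence
\begin{equation}
n\le Cp\log\frac{2r^2}{p\delta}.
\label{eq:crude}
\end{equation}

\emph{Step 3: removing the dependence on $r$.} We subsample the coordinates, following Dudley (1978). We may assume $r^2\ge p$ and $n\ge p$. Put $q=96n/(\delta r)^2$.

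Suppose first that $q<1$, and retain each coordinate independently with probability $q$. The summands of $\|f(b)-f(b')\|^2$ lie in $[0,4]$. By Chernoff's bound, their retained sum is below $q\delta^2r^2/2$ with probability at most $e^{-q\delta^2r^2/32}=e^{-3n}$. Likewise, the retained part of $H(b)$ exceeds $2qr^2$ with probability at most $e^{-qr^2/3}\le e^{-32n}$. A union bound shows that some choice of coordinates avoids all these events. On those coordinates, $\mathcal P$ satisfies the hypotheses of Step 2 with $2qr^2=192n/\delta^2$ in place of $r^2$ and $\delta/2$ in place of $\delta$. So
\[
\frac np\le C\log\Big(\frac{768}{\delta^3}\cdot\frac np\Big).
\]
If $q\ge1$, then $r^2\le96n/\delta^2$, and the same inequality follows directly from \eqref{eq:crude}. In both cases it implies $n/p\le C\log(2/\delta)$.
\end{proof}

We now return to model \eqref{eq:model}. Define
\[
Z(\beta,\gamma)=\frac1K\sum_k(1-\lambda_k)(\bar U_k-2\xi_k\bar D_k),\qquad
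J_b(\beta,\gamma)=d^2(\beta,b)+d^2(\gamma,b).
\]
By Proposition \ref{prop:ure}, $EZ(\beta,\gamma)=0$ for fixed $\beta$ and $\gamma$. By \eqref{eq:risk1}, any estimators $\tilde\beta,\tilde\gamma$ satisfy
\begin{equation}
\Risk_\mu(A(\tilde\beta,\tilde\gamma))=E\{\hat Q(\tilde\beta,\tilde\gamma)+Z(\tilde\beta,\tilde\gamma)\}.
\label{eq:optimism}
\end{equation}

\begin{lemma}\label{lem:offset}
For every $\mu\in\R^K$, $b\in\R^p$ and $a>0$,
\[
E\sup_{\beta,\gamma}\{Z(\beta,\gamma)-Z(b,b)-aJ_b(\beta,\gamma)\}\le\frac{C\Bmax\,p}{aK}.
\]
\end{lemma}

\begin{proof}
Regard $F_{\beta,\gamma}=K\{Z(\beta,\gamma)-Z(b,b)\}$ as a function of $N=(N_1,\ldots,N_K)$. It is smooth and Lipschitz, with mean zero. Apply Pisier's inequality to a finite set of pairs $(\beta,\gamma)$ containing $(b,b)$, with $\Psi$ the maximum of the coordinates after subtracting $aKJ_b(\beta,\gamma)$. Let the finite set increase to a dense set. By continuity and monotone convergence, it suffices to prove that, for each fixed $N$,
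\begin{equation}
E'\sup_{\beta,\gamma}\Big\{\frac\pi2\langle N',\nabla F_{\beta,\gamma}\rangle-aKJ_b(\beta,\gamma)\Big\}\le\frac{C\Bmax\,p}a ,
\label{eq:gauss}
\end{equation}
where $E'$ is expectation over the standard normal vector $N'$.

The derivative of $KZ(\beta,\gamma)$ with respect to $N_k$ is
\[
\tfrac12\nu_k(1-\lambda_k)\{\psi_k(z_k(\beta))+\psi_k(z_k(\gamma))\},\qquad
\psi_k(z)=U_k'(z)-2\phi(\nu_kN_k)D(z)-2\xi_k\phi(z).
\]
The variances $1-u^2$ in \eqref{eq:G} lie in $[1/2,1]$. Hence $|\psi_k|\le C$ and $|\psi_k'(z)|\le C(1+z^2)e^{-z^2/2}\le C\tanh'(z)$. Thus $\psi_k(z)$ is a $C$-Lipschitz function of $\tanh z$. Take $w_k=V_kx_k$, so that $Kd^2(\beta,\gamma)=H(\beta-\gamma)$. Then $\lambda_k$ is likewise a $C$-Lipschitz function of $\tanh t_k(\beta-\gamma)$. Since $\nu_k^2\le\Bmax$, the gradient $\nabla F_{\beta,\gamma}$ is a $C\sqrt{\Bmax}$-Lipschitz function of the vector
\[
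\Big(\tanh\{z_k(b)+t_k(b-\beta)\},\ \tanh\{z_k(b)+t_k(b-\gamma)\},\ \tanh t_k(\beta-\gamma)\Big)_{k\le K}\in\R^{3K}.
\]
If $KJ_b(\beta,\gamma)\le r^2$, each of $b-\beta$, $b-\gamma$ and $\beta-\gamma$ lies in $\{H\le2r^2\}$. Also $\nabla F_{b,b}=0$. The corresponding gradients therefore have norm at most $Cr\sqrt{\Bmax}$. By three applications of Lemma \ref{lem:entropy}, they are covered by $(2/\delta)^{Cp}$ balls of radius $C\delta r\sqrt{\Bmax}$, for each $\delta\in(0,1]$.

Let $\Gamma(r)\ge0$ be the supremum of $\frac\pi2\langle N',\nabla F_{\beta,\gamma}\rangle$ over $KJ_b(\beta,\gamma)\le r^2$. Dudley's integral gives $E'\Gamma(r)\le Cr\sqrt{\Bmax p}$. Gaussian concentration then gives $E'\Gamma(r)^3\le Cr^3(\Bmax p)^{3/2}$. Put $r_j=2^j\sqrt{\Bmax p}/a$, and note that $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$. The left side of \eqref{eq:gauss} is at most
\[
E'\Gamma(r_0)+\sum_{j\ge1}E'\big(\Gamma(r_j)-ar_{j-1}^2\big)_+
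\le\frac{C\Bmax p}a+\sum_{j\ge1}\frac{C(\Bmax p)^{3/2}}{a^2r_j}\le\frac{C\Bmax p}a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $b\in\R^p$. By Proposition \ref{prop:curv} and the definitions of $\hat\beta$ and $\hat\gamma$,
\begin{align*}
\hat Q(\hat\beta,\hat\gamma)
&\le\tfrac12\hat Q(\hat\beta)+\tfrac12\big\{\hat Q(\hat\gamma)-\tfrac1{96}d^2(\hat\beta,\hat\gamma)\big\}-\tfrac1{192}d^2(\hat\beta,\hat\gamma)\\
&\le\hat Q(b)+\eta-\tfrac1{192}\{d^2(\hat\beta,b)+d^2(\hat\beta,\hat\gamma)\}\\
&\le\hat Q(b)+\eta-\tfrac1{576}J_b(\hat\beta,\hat\gamma).
\end{align*}
The last line uses $d^2(\hat\gamma,b)\le2d^2(\hat\beta,b)+2d^2(\hat\beta,\hat\gamma)$. Insert this in \eqref{eq:optimism}, and apply Lemma \ref{lem:offset} with $a=1/1152$. Since $E\hat Q(b)=Q(b)$ and $EZ(b,b)=0$,
\begin{equation}
\Risk_\mu(\hat A)+\frac1{1152}\,EJ_b(\hat\beta,\hat\gamma)\le Q(b)+\frac{C\Bmax\,p}K .
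\label{eq:strong}
\end{equation}
Dropping the second term and taking the infimum over $b$ gives the upper bound. The lower bound is Proposition \ref{prop:working}.
\end{proof}

\section{Proof of Theorem \ref{thm:plug}: Regret of Plug-in Percentiles}

In the next two lemmas all $B_k$ equal $B$, and we drop the index from $V$, $\nu$, $\alpha$ and $U$. With $N$ a standard normal variable, define
\[
W(x)=E\,(G+U)(x+\nu N)\ge0 .
\]
By Proposition \ref{prop:ure}, the rule $R_k(\beta)$ has mean squared error $1/3-W(V\mu_k-Vx_k^T\beta)$. In the construction below, the benchmark chooses between two subgroups by comparing sums of values of $W$. An estimator is essentially limited to comparing sums of values of $G$. The first lemma shows that the former sums fluctuate more, so that the benchmark gains more from its choice.

\begin{lemma}\label{lem:norm}
In $L_2(\R)$, $\|W\|>\|G\|$.
\end{lemma}

\begin{proof}
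Let $\varphi_s$ be the $N(0,s)$ density, so that $G_\alpha=\sqrt{2/\pi}\int_0^\alpha\varphi_{1-u^2}\,du$. We have $\langle\varphi_s,\varphi_{s'}\rangle=\{2\pi(s+s')\}^{-1/2}$, and $1\le s+s'\le2$ for all the variances that occur in $G$ and $U$. Comparing the double integrals gives
\[
\frac{\langle G,U\rangle}{\|G\|^2}\ge\frac{(\alpha/\sqrt2)\,2^{-1/2}}{1/2}=\alpha .
\]
Adding $\nu^2$ to both variances multiplies $\langle\varphi_s,\varphi_{s'}\rangle$ by at least $(1+2\nu^2)^{-1/2}$. Hence
\[
\|W\|^2\ge\frac{\|G+U\|^2}{\sqrt{1+2\nu^2}}\ge\frac{1+2\alpha}{\sqrt{1+2\nu^2}}\,\|G\|^2\ge\frac{1+B}{\sqrt{1+2B}}\,\|G\|^2>\|G\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:block}
There are $c>0$ and an integer $n_0\ge1$, depending only on $B$, with the following property. For the intercept-only design with $2n$ units, $n\ge n_0$, there is a prior on $\mu$ under which the average of $2n\,\Reg_\mu(R(\tilde\beta))$ is at least $c\sqrt n$ for every estimator $\tilde\beta$, randomized or not.
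\end{lemma}

\begin{proof}
Split the units into sets $I_1$ and $I_2$ of size $n$. Let $\zeta_k\sim N(0,t^2)$ be independent, and put $V\mu_k=-L+\zeta_k$ on $I_1$ and $V\mu_k=L+\zeta_k$ on $I_2$. We will choose $t$ depending on $B$, and $L$ depending on $t$ and $n$. Expectations in this proof include the prior, and $o(\sqrt n)$ refers to fixed $t$. By the \emph{gain} of a rule we mean $2n/3$ minus its total expected squared error.

\emph{The benchmark.} Taking $V\beta=-L$ or $V\beta=L$, and using $W\ge0$, shows that the average gain of the best $\beta$ is at least
\begin{equation}
E\max_{i=1,2}\sum_{k\in I_i}W(\zeta_k)=nEW(\zeta_1)+\sqrt{n/\pi}\,\sd\{W(\zeta_1)\}+o(\sqrt n).
\label{eq:oraclegain}
\end{equation}
The equality follows from $\max(x,y)=(x+y+|x-y|)/2$, the central limit theorem and uniform integrability.

\emph{An arbitrary estimator.} Observing $Y_k$ is equivalent to observing $y_k=\zeta_k+\nu N_k$. Let $m(y_k)=E(\xi_k\mid y_k)$. Given $y_k$, the variable $\nu N_k$ is normal with mean $\nu^2y_k/(t^2+\nu^2)$. Since $D$ is odd and 1-Lipschitz, $|m(y)|\le\nu^2|y|/(t^2+\nu^2)$. Thus $Em(y_1)^2\le t^{-2}$; also $Em(y_1)=0$ and $|m|\le1/2$. Define
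\[
g_u(y)=G(y-u)+2m(y)D(y-u).
\]
By \eqref{eq:risk1}, the gain of $R(\tilde\beta)$ is the expectation of
\[
\sum_{k\in I_1}g_{u+L}(y_k)+\sum_{k\in I_2}g_{u-L}(y_k)\qquad\text{at }u=V\tilde\beta .
\]
For $u\le0$ we have $|g_{u-L}(y)-m(y)|\le2\Phi(-y-L)$. For $u\ge0$ we have $|g_{u+L}(y)+m(y)|\le2\Phi(y-L)$. Moreover, $E|\sum_{k\in I_i}m(y_k)|\le\sqrt n/t$. For $L$ large enough, the gain is therefore at most
\begin{equation}
E\max(S_1,S_2)+2\sqrt n/t+1,\qquad S_i=\sup_u\sum_{k\in I_i}g_u(y_k).
\label{eq:pluggain}
\end{equation}

\emph{Removing the supremum.} By Proposition \ref{prop:ure}, $\bar g(u):=Eg_u(y_1)=EW(\zeta_1-u)$. This is a positive mixture of centred normal densities, so it is even and strictly decreasing in $|u|$. Let
\[
\Lambda(u)=n^{-1/2}\sum_{k\in I_i}\{\partial_ug_u(y_k)-\bar g'(u)\}.
\]
Since $|\partial_ug_u(y)|\le2\phi(y-u)$, we have $\{E\Lambda(u)^2\}^{1/2}\le2\{E\phi(y_1-u)^2\}^{1/2}$. The right side is at most 1 and is integrable in $u$. By Minkowski's inequality, $\Gamma=\int|\Lambda(u)|\,du$ has second moment bounded in $n$. For $\delta>0$ put $\kappa=\bar g(0)-\bar g(\delta)>0$. Treating $|u|\le\delta$ and $|u|>\delta$ separately gives
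\[
0\le S_i-\sum_{k\in I_i}g_0(y_k)\le\sqrt n\int_{-\delta}^\delta|\Lambda(u)|\,du+(\sqrt n\,\Gamma-n\kappa)_+ .
\]
The last term is at most $\Gamma^2/(4\kappa)$, so the right side has expectation at most $2\delta\sqrt n+O(1)$. Since $\delta$ is arbitrary, the argument for \eqref{eq:oraclegain} yields
\begin{equation}
E\max(S_1,S_2)=nEW(\zeta_1)+\sqrt{n/\pi}\,\sd\{g_0(y_1)\}+o(\sqrt n).
\label{eq:maxS}
\end{equation}

\emph{Comparison.} By \eqref{eq:oraclegain}--\eqref{eq:maxS}, the average of $2n\,\Reg_\mu$ is at least
\[
\sqrt n\,\Big[\frac{\sd\{W(\zeta_1)\}-\sd\{g_0(y_1)\}}{\sqrt\pi}-\frac2t\Big]-o(\sqrt n),
\]
where the remainder does not depend on the estimator. As $t\to\infty$,
\[
\sd\{W(\zeta_1)\}=(2\pi t^2)^{-1/4}\{\|W\|+o(1)\},\qquad
\sd\{g_0(y_1)\}\le(2\pi t^2)^{-1/4}\|G\|+1/t .
\]
The first relation follows from dominated convergence and $EW(\zeta_1)=O(1/t)$. The second holds because $|g_0|\le G+|m|$ and the density of $y_1$ is at most $(2\pi t^2)^{-1/2}$. By Lemma \ref{lem:norm}, the bracket is positive for some $t$ depending only on $B$.
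\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plug}]
(a) Put $\theta=\Bmax p/K$. From \eqref{eq:risk2} and $|\Phi(z)-\Phi(z')|\le\min(1,|z-z'|)$ we get $\inf Q-Q_0\le\varepsilon(\mu)$. Since $\Risk_\mu(\hat A)\ge Q_0$, inequality \eqref{eq:strong} gives $E\,d^2(\hat\beta,b)\le C\{Q(b)-Q_0+\theta\}$ for every $b$. Now $R(\hat\beta)=A(\hat\beta,\hat\beta)$, so \eqref{eq:optimism} and Lemma \ref{lem:offset} give
\[
\Risk_\mu(R(\hat\beta))\le Q(b)+\eta+Ca\{Q(b)-Q_0+\theta\}+C\theta/a
\]
for every $a>0$. Let $Q(b)$ decrease to $\inf Q$, and take $a=[\theta/\{\varepsilon(\mu)+\theta\}]^{1/2}$.

(b) Let $n=\lfloor\varepsilon_0K/(2p)\rfloor$. If $n<n_0$, then $\sqrt{\varepsilon_0p/K}\le\sqrt{2n_0}\,p/K$, and Proposition \ref{prop:working} gives the claim for any design of rank $p$ with all $B_k=B$.

Otherwise, form $p$ disjoint blocks of $2n$ units, and let $x_k$ be the $j$th coordinate vector on block $j$. Give the remaining units $x_k=0$ and $\mu_k=0$; they contribute nothing to the regret. Draw the means of the blocks independently from the prior of Lemma \ref{lem:block}. Then $\varepsilon(\mu)\le2np/K\le\varepsilon_0$. Both the risk and the benchmark split into sums over blocks. For block $j$, the data from the other blocks act only as external randomization. The average regret is therefore at least $cp\sqrt n/K\ge\frac c2\sqrt{\varepsilon_0p/K}$. In this case $p/K\le\sqrt{\varepsilon_0p/K}$, which completes the proof.
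\end{proof}

\section{Proofs of Proposition \ref{prop:first} and Corollary \ref{cor:psel}}

\begin{proof}[Proof of Proposition \ref{prop:first}]
Let $f=G+U$ and $f_1=G+\tau V\sqrt{2/\pi}\,\phi$. Then $\hat Q(\beta)=\frac13-K^{-1}\sum_kf(z_k(\beta))$, and $\hat Q^{(1)}$ has the same form with $f_1$. For $t>0$ put $a(t)=Ef(\sqrt{t^2+\nu^2}\,N)$, and define $a_1(t)$ from $f_1$ in the same way.

If $a_1/a$ were constant, uniqueness of Laplace transforms would make the even functions $f_1$ and $f$ proportional. This is impossible, because $f(z)\le2G(z)=o(\phi(z))$ as $z\to\infty$. So there are $t_1,t_2$ and positive weights $q_1+q_2=1$ with
\[
q_1a_1(t_1)>q_2a_1(t_2),\qquad q_1a(t_1)<q_2a(t_2).
\]
Draw the $V\mu_k$ independently from $q_1N(-L,t_1^2)+q_2N(L,t_2^2)$. Both $f$ and $f_1$ are positive mixtures of centred normal densities. Hence, as $L\to\infty$, the suprema of $Ef(VY_1-u)$ over $u\le0$ and over $u\ge0$ tend to $q_1a(t_1)$ and $q_2a(t_2)$, and similarly for $f_1$. Fix $L$ so large that the supremum over $u\le0$ is strictly the larger one for $f_1$ and strictly the smaller one for $f$.

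The functions $f_1$, $\Phi$ and $\Phi^2$ have bounded variation, so the law of large numbers holds uniformly in $u$ for the averages of $f_1(VY_k-u)$ and of $\{\rho_k-\Phi(VY_k-u)\}^2$. The first fact gives $P(\tilde\beta<0)\to1$. The second then shows that the average risk of $R(\tilde\beta)$ has limit inferior at least $\frac13-\sup_{u\le0}Ef(VY_1-u)$. The average of $\inf Q$ is at most $\frac13-\sup_{u\ge0}Ef(VY_1-u)$, which is strictly smaller.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:psel}]
The $\rho_k$ are independent and uniform. The $i$th smallest has mean $i/(K+1)$ and variance $i(K+1-i)/\{(K+1)^2(K+2)\}$. Hence $K^{-1}\sum_kE(\mathrm{perc}_k-\rho_k)^2=1/\{6(K+1)\}$. Write $\|A\|^2=K^{-1}\sum_kEA_k^2$. Replacing $\rho_k$ by $\mathrm{perc}_k$ changes $\Risk_\mu(A)-Q(b)$ by
\begin{equation}
\Big|\frac2K\sum_kE\big[(\mathrm{perc}_k-\rho_k)\{A_k-R_k(b)\}\big]\Big|\le K^{-1/2}\|A-R(b)\| .
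\label{eq:transfer}
\end{equation}

For the two-fit percentiles, $\|\hat A-R(b)\|^2\le C\,EJ_b(\hat\beta,\hat\gamma)$. The right side of \eqref{eq:transfer} is then at most $EJ_b(\hat\beta,\hat\gamma)/1152+C/K$, and \eqref{eq:strong} gives the first claim.

If $\mu=X\beta$, then $r:=\Reg_\mu(A)=\|A-R(\beta)\|^2$ by \eqref{eq:risk2}. We may assume $r$ is finite. Then $\Reg^*_\mu(A)\ge r-\sqrt{r/K}\ge r/2-1/(2K)$, and Proposition \ref{prop:working} gives the second claim.

For a plug-in procedure, $\|A-R(b)\|\le1$ for all $b$. So $\Reg^*_\mu(A)\ge\Reg_\mu(A)-K^{-1/2}$, and Theorem \ref{thm:plug}(b) gives the third claim.
\end{proof}

\end{document}
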